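# Estimating Every Additive Graph Statistic in Decentralized Social Networks with Fine-Grained Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted curator can release any graph statistic by adding noise proportional to its sensitivity. Decentralized social networks have had no such tool: each statistic needs its own protocol, and every user adds noise of her own. We give a general mechanism for networks in which friends can message each other and the edges must be hidden from the analyst. It handles every statistic that is additive over connected components, including the matching number, the maximum cut, the degree histogram and all connected subgraph counts. It satisfies the $(\varepsilon,\delta)$ form of fine-grained relationship differential privacy, even when an edge's budget depends on the secret degrees of its endpoints. Up to logarithmic factors, its variance is that of one curator per well-connected community. Thus every additive statistic of sensitivity one can be estimated within $\tilde O(\sqrt n/\varepsilon)$ on all graphs, and within $\tilde O(1/\varepsilon)$ on well-connected ones. The first bound survives when edges between users of degree $D$ receive a budget about $\sqrt D$ times stricter. We prove matching lower bounds for any number of rounds. We also show that the result fails without additivity, and fails if the edges must be hidden from the other users too.

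## I. Introduction

In a decentralized online social network, no server stores the social graph. An analyst has to collect reports from the users, and these reports should not reveal who is friends with whom. Zheng, Deng, Zhang, Shen and Cao [1] observed that some relationships, particularly those between influential users, need more protection than others. They defined fine-grained relationship differential privacy (FGR-DP), gave protocols for $k$-stars and triangles, and left more complex analyses for future work.

Their work raises two questions. First, is there a general mechanism for such networks, comparable to the Laplace and Gaussian mechanisms of the central model [2], [3]? Second, must the strict budget be paid once for every influential user, as it is in their variance bounds?

We answer both by using a resource that these networks have and the local model ignores: a friendship is also a communication link. The difficulty is that the links are the secret. Suppose each connected component elects a leader who reports its value. Deleting a bridge then creates a second leader and changes the reports drastically. Splitting the value equally among the members also fails. One bridge can shift all $n$ shares by a constant, and independent noise that hides this shift has total size of order $n$.

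Our contributions are the following.

1. **A general mechanism.** We give a two-round FGR-DP protocol for every statistic that is additive over components (Theorem 1). The statistic is divided according to the Shapley value. We show that one edge moves the vector of shares by at most $\pi$ times the sensitivity in Euclidean norm.

2. **One noise term per community.** Let $\Delta(D)$ be the sensitivity on graphs of maximum degree $D$, and let $\varepsilon(D)$ be the budget of an edge between users of degree $D$. With $L=O(\log(n/\delta))$, the variance on every graph is
$$O(L^2)\sum_{K}\frac{\Delta(D_K)^2}{\varepsilon(D_K)^2}$$
(Theorem 2). Here $K$ ranges over the maximal well-connected sets of users, and $D_K$ is essentially the largest degree in $K$. The users form groups privately by a percolation process that keeps each edge with probability proportional to its budget.

3. **Optimality.** Under a uniform budget, the bound is tight up to $O(L)$ for every community structure with at least $3/\varepsilon^2$ communities. Under general budgets it is tight for every connected subgraph count on disjoint near-cliques (Theorem 4). In particular, budgets can shrink like $D^{-1/2}$ at no cost in worst-case accuracy, and the exponent $1/2$ cannot be improved.

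4. **Necessity of the assumptions.** Without additivity, or with privacy required against even one user, some statistic of constant sensitivity needs error $\Omega(n/\log n)$ (Theorem 5).

Our guarantee differs from that of [1] in two ways. We allow a small $\delta>0$. We also protect edges only from the analyst and other readers of the reports, so users in the same component may learn each other's edges.

Section II discusses earlier work, and Section III sets up the problem. Section IV defines the privacy notion and communities. Section V presents the mechanism, Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

**Graph analysis with local privacy.** Imola et al. [4] introduced relationship DP and studied stars and triangles. Eden et al. [5] proved lower bounds for triangles. Chen and Peng [6] recently settled subgraph counting at fixed privacy. For a connected pattern on $h$ vertices and maximum degree $d$, the optimal error is $\tilde\Theta(\sqrt n\,d^{h-2})$. Sun et al. [7] and Liu et al. [8] let users see their friends' lists and, as we do, require privacy of the joint reports. All these protocols are specific to subgraph counts. We know of no earlier decentralized mechanism for arbitrary additive statistics.

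**Privacy with help from neighbors.** Trust-graph DP [9] and network DP [10] reduce noise through communication along a graph. There the graph is public and the secrets are values held at its vertices. Topology-hiding computation [11] hides the communication graph from the participants under cryptographic assumptions. It does not address what the published output reveals about that graph.

**Tools we borrow.** The Shapley value of a component-additive game is due to Myerson [12], and its version with priority classes to Kalai and Samet [13]. Ordering users by privacy level comes from [1]. Our stability bound combines Owen's integral formula [14] with Bessel's inequality. A related link between Shapley values and Fourier coefficients appears in [15], and $\ell_1$ stability of allocations in particular games is studied in [16]. Coloring percolation clusters at random is Häggström's model [17]. Our communities are the strong components of Benczúr and Karger [18]. The lower bounds use Jayram's Hellinger argument [19], as applied to estimation in [20], and a theorem of McGregor et al. [21].

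## III. Problem Statement and Preliminaries

### A. Notations

The social graph $G$ is a simple graph on the users $[n]$, where $n\ge2$. We write $d_v$ for the degree of $v$ and $G[S]$ for the subgraph induced by $S$. Norms are Euclidean. Given $\delta\in(0,1)$, we fix
$$L=\lceil\log_2(8n^2/\delta)\rceil,\qquad \lambda=54L^2 .$$

**Definition 1 (Additive statistic).** Let $f$ assign a vector in $\mathbb R^q$ to every graph whose vertex set is a subset of $[n]$. It is *additive* if $f(F_1\cup F_2)=f(F_1)+f(F_2)$ whenever $F_1$ and $F_2$ are vertex-disjoint.

A *sensitivity profile* of $f$ is a positive nondecreasing function $\Delta$, with $\Delta(2D)=O(\Delta(D))$, such that
$$\|f(F)-f(F-e)\|\le\Delta(D)$$
for every graph $F$ of maximum degree at most $D$ and every edge $e$ of $F$.

The matching, vertex cover, independence and domination numbers have $\Delta\equiv1$. So do the maximum cut and the number of components. The degree histogram has $\Delta\equiv2\sqrt2$. The number of copies of a fixed connected pattern on $h\geq 2$ vertices has $\Delta(D)=O(D^{h-2})$.

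**Definition 2 (Indistinguishability).** Distributions $P,P'$ are *$(\eta,\delta)$-close* if, for every event $A$, both $P(A)\le e^\eta P'(A)+\delta$ and $P'(A)\le e^\eta P(A)+\delta$.

Besides the Laplace mechanism [2], we use two standard facts.

**Fact 1 (Gaussian mechanism [3]).** Let $0<\eta<1$. If $\|z-z'\|<\eta/\sqrt{2\ln(1.25/\delta)}$, then $\mathcal N(z,I)$ and $\mathcal N(z',I)$ are $(\eta,\delta)$-close.

**Fact 2 (Cut counting [22]).** Consider a weighted graph on at most $n$ vertices with minimum cut $w>0$. For each integer $j\ge1$, at most $n^{2j}$ cuts have weight at most $jw$.

### B. Problem Statement

**System model.** Each user starts with her own friend list and independent random coins. She may exchange private messages with her friends, and she may upload reports to the analyst. Between rounds of uploads, the analyst may broadcast to everyone. The *transcript* consists of all uploads and broadcasts, and the analyst computes an estimate $\hat f$ from it.

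We call this a *friend-to-friend protocol*. Protocols in the local model, including those of [1], are the special case without private messages. By relaying messages, a user can learn her own connected component. Different components can communicate only through the transcript.

The goal is to estimate $f(G)$ accurately while keeping the transcript private on all graphs. We assume no bound on the degrees and no connectivity.

## IV. Fine-Grained Relationship DP with Secret Levels

### A. Definition

In [1], the level of an edge is meant to reflect the influence of its endpoints, and the protocols treat levels as public. We measure influence by degree, so the levels are themselves secret. Public levels are easier and are covered in Section V-C.

**Definition 3 (FGR-DP).** A *budget rule* is a nonincreasing function $\varepsilon:\{1,2,\dots\}\to(0,1]$ such that $D\varepsilon(D)$ is nondecreasing and unbounded. The budget of an edge $e=uv$ of $G$ is
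$$\varepsilon_G(e)=\varepsilon(\min\{d_u,d_v\}).$$
A protocol satisfies *$(\varepsilon,\delta)$-FGR-DP* if, for every $G$ and every edge $e$ of $G$, its transcripts on $G$ and $G-e$ are $(\varepsilon_G(e),\delta)$-close.

**Example.** A constant rule gives ordinary relationship DP. Now suppose that edges between core users, those of degree at least $D^*$, need budget $\varepsilon_1$, while all other edges need $\varepsilon_2>\varepsilon_1$. The rule $\varepsilon(D)=\max\{\varepsilon_1,\min\{\varepsilon_2,\varepsilon_1D^*/D\}\}$ meets both demands.

### B. Communities

**Definition 4 (Community).** A set $K$ of users is *well connected* in $G$ if, for every split of $K$ into two nonempty parts, the edges between the parts have total budget at least $\lambda$. A *community* is a maximal well-connected set.

Singletons are well connected, and so is the union of two intersecting well-connected sets. Hence the communities partition the users. Let $\kappa(G)$ be their number.

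Let $D_0$ be the least integer with $D_0\varepsilon(D_0)\ge8\lambda$. For a constant rule, $D_0=O(L^2/\varepsilon)$. For a community $K$, put
$$D_K=\max\Big\{D_0,\ \max_{v\in K}d_v\Big\}.$$
The next lemma says that few communities can contain an influential user.

**Lemma 1.** *In every graph, $\sum_KD_K\le2nD_0$.*

*Proof.* We first show that the edges running between any $j$ communities have total budget at most $\lambda(j-1)$. If $j\ge2$, their union is not well connected, so it has a split of budget less than $\lambda$. This split cannot divide a community. The claim follows by induction on its two sides.

Thus in any family of communities, some member is joined to the others by total budget less than $2\lambda$. Repeatedly remove such a member and charge these edges to it. Every edge meeting $K$ has budget at least $\varepsilon(D_K)$, and $D_K\varepsilon(D_K)\ge 8\lambda$. So $K$ is charged at most $2\lambda/\varepsilon(D_K)\le D_K/4$ edges. The number $m'$ of edges between communities therefore satisfies $m'\le\frac14\sum_KD_K$.

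Finally, $D_K$ is at most $D_0+|K|-1$ plus the number of edges leaving $K$. Summing over $K$ gives
$$\sum_KD_K\le nD_0+2m'\le nD_0+\tfrac12\sum_KD_K .\qquad\blacksquare$$

## V. Estimation Mechanism

The first round publishes a partition of the users into *groups*, together with a degree bound for each group. In the second round, each group reports one noisy share of $f(G)$.

### A. Forming Groups

Let $\phi(D)=\sum_{i=1}^D\varepsilon(i)$, with $\phi(0)=0$.

> **Algorithm 1: Private grouping (Round 1).**
>
> 1. Repeat the following independently $L$ times. Keep each edge $e$ independently with probability $p_e=\varepsilon_G(e)/(18L)$. Each component of the kept graph tosses one fair coin, and all its members upload the result.
> 2. Each user $v$ uploads $r_v=\phi(d_v)+\mathrm{Lap}(6)$.
> 3. Users who uploaded the same $L$ bits form a group.
> 4. The *level* $\ell_B$ of a group $B$ is the least $D\in\{D_0,2D_0,4D_0,\dots\}$ such that $D\ge n$ or $\phi(D)\ge\max_{v\in B}r_v+6L$.

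Step 1 uses only messages between friends. At most $L$ different levels are possible.

**Lemma 2.** *The uploads of Algorithm 1 on $G$ and $G-e$ are $(\frac23\varepsilon_G(e),0)$-close.*

*Proof.* Consider one repetition of Step 1, with arbitrary keeping probabilities in $[0,\frac12]$ on all pairs of users. Fix an output $z\in\{0,1\}^n$. Given a kept graph with $c$ components, the probability of $z$ is $2^{-c}$ if $z$ is constant on each component, and zero otherwise. Keeping one more edge at most doubles this probability.

Hence, as a function of a single keeping probability $p$,
$$\Pr[z]=(1-p)P_0+pP_1,\qquad 0\le P_1\le2P_0,\quad P_0>0 .$$
It follows that
$$\Big|\frac{\partial}{\partial p}\ln\Pr[z]\Big|=\frac{|P_1-P_0|}{\Pr[z]}\le\frac1{1-p}\le2. \tag{1}$$

Now delete $e=uv$, and let $a$ be the degree of $u$ in $G$. If $a\ge2$, each of the $a-1$ other edges at $u$ changes its budget by at most $\varepsilon(a-1)-\varepsilon(a)$. Since $(a-1)\varepsilon(a-1)\le a\varepsilon(a)$, these changes total at most $\varepsilon(a)\le\varepsilon_G(e)$. The same holds at $v$.

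Counting $e$ itself, the keeping probabilities change by at most $3\varepsilon_G(e)/(18L)$ in total. By (1), the $L$ repetitions cost at most $\varepsilon_G(e)/3$.

In Step 2, the vector $(\phi(d_w))_w$ changes by $\varepsilon(d_u)+\varepsilon(d_v)\le2\varepsilon_G(e)$ in $\ell_1$ norm. So this step also costs at most $\varepsilon_G(e)/3$. ∎

**Lemma 3.** *On every graph, each of the following fails with probability at most $\delta/16$.*

*(a) Every group lies inside one connected component.*

*(b) Every community lies inside one group.*

*(c) Every group $B$ satisfies $\max_{v\in B}d_v\le\ell_B\le4\max\{D_0,\max_{v\in B}d_v\}$.*

*Proof.* (a) Two users in different components upload the same bits with probability $2^{-L}\le\delta/(8n^2)$. There are fewer than $n^2/2$ pairs.

(b) Let $K$ be a community with at least two members. Weight the edges of $G[K]$ by their budgets in $G$, and let $w\ge\lambda$ be the minimum cut. In one repetition, a cut of weight at least $jw$ keeps no edge with probability at most $e^{-jw/(18L)}\le e^{-3Lj}$. By Fact 2, the kept edges fail to connect $K$ with probability at most
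$$\sum_{j\ge1}n^{2(j+1)}e^{-3Lj}\le2n^4e^{-3L}\le5^{-L}.$$
A union bound over communities and repetitions gives $nL5^{-L}\le n2^{-L}\le\delta/16$.

(c) Except with probability $ne^{-L}\le\delta/16$, every Laplace variable has absolute value at most $6L$. The first inequality then holds because $\phi$ is strictly increasing.

For the second, let $a=\max\{D_0,\max_{v\in B}d_v\}$. Then
$$\phi(2a)-\phi(a)\ge a\,\varepsilon(2a)\ge a\,\varepsilon(a)/2\ge4\lambda\ge12L .$$
So every $D\ge2a$ passes the test in Step 4, and some candidate level lies in $[2a,4a]$. ∎

### B. Sharing the Statistic

Let $N$ be a finite set of players and let $w:2^N\to\mathbb R^q$. The *Shapley value* of player $i$ is
$$\Phi_i(w)=\mathbb E\,[\,w(P_i\cup\{i\})-w(P_i)\,],$$
where $P_i$ is the set of players preceding $i$ in a uniformly random order. The following bound does not depend on the number of players.

**Lemma 4.** *If $\|w(S)\|\le1$ for all $S\subseteq N$, then $\sum_{i\in N}\|\Phi_i(w)\|^2\le\pi^2$.*

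*Proof.* Generate the order from independent uniform arrival times in $[0,1]$. Let $S_t$ contain each player independently with probability $t$. Conditioning on the arrival time of $i$ gives Owen's formula
$$\Phi_i(w)=\int_0^1a_i(t)\,dt,\qquad a_i(t)=\mathbb E\,[\,w(S_t\cup\{i\})-w(S_t\setminus\{i\})\,].$$

For fixed $t\in(0,1)$, the random variables $\chi_i=(\mathbf 1[i\in S_t]-t)/\sqrt{t(1-t)}$ are orthonormal, and
$$\mathbb E[w(S_t)\chi_i]=\sqrt{t(1-t)}\,a_i(t).$$
Bessel's inequality, applied to each coordinate of $w$, gives
$$t(1-t)\sum_i\|a_i(t)\|^2\le\mathbb E\|w(S_t)\|^2\le1 .$$
By the triangle inequality for integrals,
$$\Big(\sum_i\|\Phi_i(w)\|^2\Big)^{1/2}\le\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi.\qquad\blacksquare$$

Our players are the groups, and groups of lower level arrive first. An edge at an influential user then has no effect on the shares of low-level groups, so those groups need not pay for it. Write
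$$g(D)=\Delta(D)/\varepsilon(D).$$
This is the noise scale that a curator would use on graphs of maximum degree $D$. The function $g$ is nondecreasing, and $g(4D)=O(g(D))$.

> **Algorithm 2: Noisy shares (Round 2).**
>
> 1. The analyst broadcasts the groups, their levels, and $M=8nL$ independent orders of the groups. Each order is by increasing level and is uniformly random within a level.
> 2. Let $U_{j,B}$ be the union of the groups preceding $B$ in order $j$. The *share* of $B$ is
> $$x_B(G)=\frac1M\sum_{j=1}^M\Big(f(G[U_{j,B}\cup B])-f(G[U_{j,B}])\Big).$$
> 3. The lowest-numbered member of $B$ evaluates this expression with every vertex set intersected with her own component. She adds $\mathcal N(0,s_B^2I_q)$, where $s_B=22L\,g(\ell_B)$, and uploads the result.
> 4. The analyst outputs the sum $\hat f$ of these uploads.

If $B$ lies inside one component, additivity cancels the contribution of all other components. Step 3 then computes $x_B(G)$ exactly before adding noise. Each group evaluates $f$ only $O(nL)$ times, so the protocol runs in polynomial time whenever $f$ does.

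**Theorem 1 (Privacy).** *For every additive statistic and every budget rule, Algorithms 1 and 2 together satisfy $(\varepsilon,\delta)$-FGR-DP.*

*Proof.* Fix $G$ and an edge $e=uv$. Put $G^-=G-e$ and $\eta=\varepsilon_G(e)$. Let $\omega$ consist of the first-round uploads and the $M$ orders. By Lemma 2, the laws of $\omega$ on the two graphs are $(2\eta/3,0)$-close. Call $\omega$ *good* if:

1. every group lies inside a component of $G^-$;
2. the level of every group is at least the degree in $G$ of each of its members;
3. for every level $D$, $\ \sum_{B:\ell_B=D}\|x_B(G)-x_B(G^-)\|^2\le25\Delta(D)^2$.

*Bad outcomes are rare.* By Lemma 3, condition 1 fails with probability at most $\delta/16$ on $G^-$, and so does condition 2 on $G$. Since $e^{2\eta/3}<2$, each fails with probability at most $\delta/8$ on either graph.

Now fix uploads satisfying condition 2, and fix a level $D$. For a set $S$ of groups of level $D$, let $U(S)$ be the union of these groups and all groups of lower level. Define
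$$w_D(S)=f(G[U(S)])-f(G^-[U(S)]).$$
The graph $G[U(S)]$ has maximum degree at most $D$, so $\|w_D(S)\|\le\Delta(D)$.

The vector $(x_B(G)-x_B(G^-))_{B:\ell_B=D}$ is an average of $M$ independent, identically distributed vectors, one for each order. Each has norm at most $R=2\sqrt n\,\Delta(D)$. Their expectation is the Shapley value of $w_D$, which has norm at most $\pi\Delta(D)$ by Lemma 4.

The expected distance of the average from its expectation is at most $R/\sqrt M\le\Delta(D)/2$. Changing one order moves this distance by at most $2R/M$. By McDiarmid's inequality, the distance exceeds $\frac32\Delta(D)$ with probability at most
$$\exp\!\big(-M\Delta(D)^2/(2R^2)\big)=e^{-L}.$$
We have $\pi+\frac32<5$, and at most $n$ levels occur. So condition 3 fails with probability at most $ne^{-L}\le\delta/16$. Altogether, $\omega$ is bad with probability at most $\delta/2$ on either graph.

*Good outcomes give privacy.* Fix a good $\omega$. By condition 1, the second-round uploads are independent Gaussians with means $x_B(G)$ or $x_B(G^-)$, and their variances are the same on both graphs.

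If $D<\max\{d_u,d_v\}$, then by condition 2 no set $U(S)$ contains both ends of $e$. In that case the shares of level $D$ agree on the two graphs. Every other level has $\varepsilon(D)\le\eta$. As there are at most $L$ levels,
$$\sum_B\frac{\|x_B(G)-x_B(G^-)\|^2}{s_B^2}\le L\cdot\frac{25\eta^2}{(22L)^2}<\frac{(\eta/3)^2}{2L}.$$
Since $\ln(2.5/\delta)\le L$, Fact 1 shows that the second rounds are $(\eta/3,\delta/2)$-close.

*Conclusion.* For every event $A$,
$$\Pr_G[A]\le\frac\delta2+\int_{\text{good}}\Big(e^{\eta/3}\Pr_{G^-}[A\mid\omega]+\frac\delta2\Big)\Pr_G[d\omega]\le e^\eta\Pr_{G^-}[A]+\delta .$$
The same holds with the two graphs exchanged. ∎

**Theorem 2 (Accuracy).** *On every graph $G$, the following holds with probability at least $1-\delta$ over the first round. Conditionally on that round, $\hat f$ has law $\mathcal N(f(G),\sigma^2I_q)$, where*
$$\sigma^2=O(L^2)\sum_{K}g(D_K)^2. \tag{2}$$
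*If $G$ has maximum degree at most $d$, where $d\ge D_0$, then also*
$$\sigma^2=O(L^2D_0)\cdot n\max_{D_0\le D\le d}\frac{g(D)^2}{D}. \tag{3}$$

*Proof.* Assume that the three events of Lemma 3 hold. By (a), each group reports its true share plus noise. In every order the increments telescope to $f(G)$, because additivity forces $f$ to vanish on the graph with no vertices. So the shares sum to $f(G)$, and $\sigma^2=\sum_Bs_B^2$.

By (b), each group $B$ is a union of communities. By (c), one of these communities satisfies $\ell_B\le4D_K$, and hence $s_B=O(L\,g(D_K))$. This proves (2). For (3), write $g(D_K)^2=D_K\cdot g(D_K)^2/D_K$ and apply Lemma 1. ∎

**Corollary 1.** *The standard deviation $\sigma$ in Theorem 2 satisfies the following bounds.*

*(a) If $\Delta\equiv1$ and the budget is a constant $\varepsilon_0$, then $\sigma=O(L\sqrt{\kappa(G)}/\varepsilon_0)$. This is at most $O(L\sqrt n/\varepsilon_0)$.*

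*(b) If $\Delta\equiv1$, the bound $O(L\sqrt n/\varepsilon_0)$ still holds under the stricter rule $\varepsilon(D)=\varepsilon_0\min\{1,\sqrt{D_0/D}\}$, where $D_0=\lceil8\lambda/\varepsilon_0\rceil$.*

*(c) Suppose the users of degree above some $D'\ge D_0$ lie in $O(1)$ communities. Then $\sigma=O(L)\,(g(d)+\sqrt n\,g(D'))$.*

*(d) For a connected pattern on $h\ge3$ vertices, $\sigma=O(L\sqrt{D_0})\cdot\sqrt n\,d^{h-5/2}/\varepsilon(d)$.*

*Proof.* Parts (a) and (c) follow from (2). Parts (b) and (d) follow from (3). In (b), $g(D)^2/D=1/(\varepsilon_0^2D_0)$ for all $D\ge D_0$. In (d), $g(D)^2/D$ is nondecreasing. ∎

Part (c) answers the second question of the introduction. A well-connected core pays the strict budget once, however many influential users it contains.

### C. Public Privacy Levels

The formal setting of [1] gives every pair of users an arbitrary public budget $\varepsilon_{uv}$, which we take in $(0,1]$. Define privacy and communities using these budgets. For a set $S$ of users, let $\varepsilon_S$ be the smallest budget of a pair meeting $S$.

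**Theorem 3.** *For any public budgets and any additive $f$ with constant profile $\Delta$, there is a two-round FGR-DP protocol whose output is as in Theorem 2, with*
$$\sigma^2=O(L\Delta^2)\sum_K\varepsilon_K^{-2}.$$

*Proof.* Run Algorithm 1 with $p_e=\varepsilon_e/(18L)$ and without the degree reports. Give group $B$ the level $j_B=\lceil\log_2(1/\varepsilon_B)\rceil$, and run Algorithm 2 with $s_B=25\sqrt L\,\Delta\,2^{j_B}$. The proofs of Lemmas 2, 3(a) and 3(b) apply as before.

In the proof of Theorem 1, condition 2 is no longer needed. An edge $e$ affects only levels $j$ with $2^{-j}\le\varepsilon_e$. The normalized squared distance between the means is therefore at most
$$\sum_{j:\,2^{-j}\le\varepsilon_e}\frac{4^{-j}}{25L}\le\frac{4\varepsilon_e^2}{75L}<\frac{(\varepsilon_e/3)^2}{2L},$$
and privacy follows in the same way. When every group is a union of communities, each $\varepsilon_B$ equals $\varepsilon_K$ for some community $K\subseteq B$. This gives the variance bound. ∎

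The bound has the form of the $k$-star variance in [1]. The sum now runs over communities in place of users, and the statistic is any additive one.

For a uniform budget there is also a one-round protocol. Each user uploads her exact Shapley value in the game $S\mapsto f(G[S])$, plus Gaussian noise. This value depends only on her component. Lemma 4 and Fact 1 give total error $O(\Delta\sqrt{n\log(2/\delta)}/\varepsilon)$.

Table I summarizes the bounds, including the lower bounds of the next section.

**Table I.** Error at a fixed uniform budget, ignoring logarithmic factors. The local model makes a weaker trust assumption.

| Statistic | Local model | Friend-to-friend, worst case | Friend-to-friend, $\kappa$ communities |
|---|---|---|---|
| Hardest additive statistic with $\Delta\equiv1$ | $\Omega(n)$ | $\Theta(\sqrt n)$ | $O(\sqrt\kappa)$ |
| Connected pattern on $h\ge3$ vertices | $\Theta(\sqrt n\,d^{h-2})$ [6] | $\Theta(\sqrt n\,d^{h-5/2})$ | $O(\sqrt\kappa\,d^{h-2})$ |

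## VI. Lower Bounds

In this section $f$ is real-valued. Protocols may be biased and may use any number of rounds. We say that a protocol *errs by $\alpha$* on $G$ if $|\hat f-f(G)|\ge\alpha$ with probability at least $1/4$.

### A. Optimality of the Error

Split the users into $m$ blocks with no edges between blocks. Give each block two possible internal graphs, and let $G_b$ be the graph selected by $b\in\{0,1\}^m$. Write $G_0$ for the all-zero choice, and $G_i$ for the graph in which only block $i$ is switched.

**Lemma 5.** *Suppose $f(G_b)=f(G_0)+\sum_ib_i\Gamma_i$ for a nonzero vector $\Gamma\ge0$. Suppose that for each $i$, the transcripts of a friend-to-friend protocol on $G_0$ and $G_i$ are $(\eta,\delta')$-close, where*
$$\eta\le1,\qquad m\delta'\le1/100,\qquad \max_i\Gamma_i\le\eta\|\Gamma\|.$$
*Then the protocol errs by $\Omega(\|\Gamma\|/\eta)$ on some $G_b$.*

*Proof.* Put $\theta_i=\Gamma_i/(100\eta\|\Gamma\|)\le1/100$. For $A\subseteq[m]$, draw $b_i\sim\mathrm{Bernoulli}(\theta_i)$ independently for $i\in A$, and set $b_i=0$ otherwise. Let $Q_A$ be the resulting transcript density, and define
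$$H(A)=\int\big(\sqrt{Q_A}-\sqrt{Q_\emptyset}\big)^2 .$$

*One block.* Let $P_0$ and $P_i$ be the transcript densities on $G_0$ and $G_i$. Set $\rho=(P_i-e^\eta P_0)_++(P_0-e^\eta P_i)_+$. Then $\int\rho\le2\delta'$, and
$$|Q_{\{i\}}-Q_\emptyset|=\theta_i|P_i-P_0|\le\theta_i(2\eta P_0+\rho).$$
Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ where $\rho\le2\eta P_0$, and $(\sqrt x-\sqrt y)^2\le|x-y|$ elsewhere. This gives $H(\{i\})\le16\theta_i^2\eta^2+4\theta_i\delta'$. Summing over blocks, $\sum_iH(\{i\})\le0.002$.

*All blocks.* This step follows Jayram [19]. The blocks communicate only through the transcript, so its density on $G_b$ is a product of factors, each depending on a single $b_i$. For disjoint $A,A'$ we therefore have $Q_AQ_{A'}=Q_{A\cup A'}Q_\emptyset$, and hence
$$\int\big(\sqrt{Q_A}-\sqrt{Q_{A'}}\big)^2=H(A\cup A').$$
Any vectors in a Hilbert space satisfy $\sum_{1\le i<j\le r}\|z_i-z_j\|^2\le r\sum_{i=1}^r\|z_i-z_0\|^2$. So for disjoint sets $A_1,\dots,A_r$,
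$$\sum_{i<j}H(A_i\cup A_j)\le r\sum_iH(A_i).$$

For even $r$, a random perfect matching of these sets contains each pair with probability $1/(r-1)$. Thus the sets can be merged in pairs while multiplying the sum of their $H$-values by at most $r/(r-1)$. Start with the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{k\ge1}2^k/(2^k-1)<4$, we get $H([m])\le0.008$. The total variation distance between $Q_\emptyset$ and $Q_{[m]}$ is therefore at most $\sqrt{0.008}<0.1$.

*The error.* When all blocks are random, $X=\sum_ib_i\Gamma_i$ has mean $\mu=\|\Gamma\|/(100\eta)$ and variance at most $\mu\max_i\Gamma_i$.

First suppose $\max_i\Gamma_i\le\mu/40$. By Chebyshev's inequality, $X\ge\mu/2$ with probability at least $0.9$. If the protocol erred by $\mu/4$ on no $G_b$, then the event $\hat f<f(G_0)+\mu/4$ would have probability above $0.75$ under $Q_\emptyset$ and below $0.35$ under $Q_{[m]}$. This contradicts the total variation bound.

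Otherwise some $\Gamma_i$ exceeds $\mu/40$. By closeness, any test between $G_0$ and $G_i$ fails on one of them with probability at least $(1-\delta')/(1+e)>1/4$. So the protocol errs by $\mu/80$ on one of these two graphs. ∎

**Theorem 4.** *Let $\delta\le1/(300n^2)$, and consider any friend-to-friend protocol satisfying $(\varepsilon,\delta)$-FGR-DP.*

*(a) Let the budget be a constant $\varepsilon_0$, and let $G$ be any graph with $\kappa\ge3/\varepsilon_0^2$ communities. In counting edges, the protocol errs by $\Omega(\sqrt\kappa/\varepsilon_0)$ on some graph that has the same communities as $G$, with the same edges inside them.*

*(b) For the same budget and $n\ge3/\varepsilon_0^2$, each of the six statistics with $\Delta\equiv1$ listed after Definition 1 requires error $\Omega(\sqrt n/\varepsilon_0)$.*

*(c) Let the budget rule be arbitrary, let $f$ count a fixed connected pattern on $h\ge2$ vertices, and put $g(D)=D^{h-2}/\varepsilon(D)$. Let $D_1,\dots,D_m\ge\max\{D_0,4h\}$ satisfy $\sum_{i=1}^m(D_i+1)\le n$. Then the protocol errs by*
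$$\Omega\Big(\big(\textstyle\sum_{i=1}^m g(D_i)^2\big)^{1/2}\Big)$$
*on some graph that consists of isolated users and $m$ disjoint communities, the $i$-th having maximum degree $D_i$.*

*Proof.* (a) Delete all edges between communities, and form $m=\lfloor\kappa/2\rfloor\ge\varepsilon_0^{-2}$ pairs of communities. Each pair is a block, and a leftover community joins any block. Switching a block adds one edge between its two paired communities. That edge has budget less than $\lambda$, so the communities do not change. Apply Lemma 5 with $\Gamma_i=1$ and $\eta=\varepsilon_0$.

(b) Use the same construction on the graph with no edges. Joining two isolated users changes each of these statistics by exactly one, with a fixed sign. Apply Lemma 5 to $f$ or $-f$.

(c) Let the switched version of block $i$ be a clique on $D_i+1$ users. Let the unswitched version lack a matching of $j_i=\lfloor1/\varepsilon(D_i)\rfloor\le D_i/(8\lambda)$ edges. Leftover users are isolated and join any block. Both versions are well connected, since every cut has at least $D_i-1$ edges, each of budget at least $\varepsilon(D_i)$.

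Restore the missing edges one at a time. Each has budget $\varepsilon(D_i)$ once restored. So the transcripts on $G_0$ and $G_i$ are $(1,3n\delta)$-close.

A given matching edge lies in $\Omega(D_i^{h-2})$ copies of the pattern that use no other matching edge. Indeed, the other $h-2$ vertices can be chosen one at a time, avoiding earlier choices and their partners, with at least $D_i-2h\ge D_i/2$ options each. Hence $\Gamma_i=\Omega(j_iD_i^{h-2})=\Omega(g(D_i))$. Apply Lemma 5 with $\eta=1$. ∎

Parts (a) and (b) match Corollary 1(a) up to a factor $O(L)$. Part (c) matches (2) up to the same factor in the error when the cliques cover all users.

Taking all $D_i$ equal to $D$ gives error $\Omega(\sqrt{n/D}\,g(D))$, which matches (3) up to $O(L\sqrt{D_0})$ in the error. For edge counting, it shows that error $O(L\sqrt n/\varepsilon_0)$ forces $\varepsilon(D)=\Omega(\varepsilon_0/(L\sqrt D))$ for $D_0\le D<n$. So the square root in Corollary 1(b) is optimal.

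### B. Necessity of the Assumptions

We use the following result of McGregor et al.

**Fact 3 ([21], Theorem A.5 of the full version).** Let two parties hold independent uniform strings $x,y\in\{0,1\}^N$. Suppose their transcript is $(1,\delta)$-differentially private in every input bit, with $\delta=o(1/N)$. Then, with probability at least $0.9$, an estimate computed from the transcript differs from $\langle x,y\rangle$ by $\Omega(\sqrt N/\log N)$.

A user's *view* consists of the transcript, her friend list, her coins and her private messages.

**Theorem 5.** *Let $n$ be large and odd, let $\varepsilon\equiv1$, and let $\delta=n^{-3}$.*

*(a) There is a non-additive statistic of sensitivity one for which every private friend-to-friend protocol errs by $\Omega(n/\log n)$ on some graph.*

*(b) There is an additive statistic of sensitivity at most $10$ with the following property. Suppose the view of user $n$ is $(1,\delta)$-private for all edges not incident to her. Then the protocol errs by $\Omega(n/\log n)$ on some graph with a single community. This applies in particular to every private protocol in the local model.*

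*Proof.* Write $n=2r+1$, and split the first $2r$ users into two halves. Let $x,y\in\{0,1\}^N$, where $N=\binom r2$, encode the graphs inside the two halves. Put $J(G)=\langle x,y\rangle-N/4$.

(a) Take the statistic $J$, on graphs with no other edges. One party simulates the first half, and the other simulates everyone else, including the analyst. They communicate only through the transcript, so Fact 3 applies.

(b) Let $c(G)$ be the edge connectivity of $G$. On graphs with vertex set $[n]$, let $f(G)$ be $J(G)$ clipped to $[-10c(G),10c(G)]$. On graphs with fewer vertices, let $f=0$. Then $f$ also vanishes on all disconnected graphs, so it is additive. Its sensitivity is at most $10$.

Draw $x,y$ uniformly, join user $n$ to everyone, and put no edges between the halves. With probability $1-o(1)$, all degrees are at least $r/3$. In that case $c(G)\ge r/3$. To see this, take a nonempty set $S$ that avoids user $n$. It has $|S|$ edges to her, and any one of its members has at least $r/3-|S|$ further neighbors outside $S$. As $r/3\ge\lambda$ for large $n$, the graph is a single community.

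Since $\operatorname{Var}J=3N/16$, Chebyshev's inequality gives $\Pr[|J|>10r/3]<0.01$. So with probability at least $0.98$, the graph is a single community and $f(G)=J(G)$.

Simulate the protocol with two parties as in (a). Everything they exchange belongs to the view of user $n$, so Fact 3 applies. Averaging over $x,y$ gives the required graph.

Finally, in the local model the law of her view given the transcript depends only on her own list. Privacy of the transcript therefore implies privacy of her view. ∎

On the graphs in part (b), Theorem 2 gives error $O(\log n)$.

## VII. Conclusions

When friends can communicate, every additive graph statistic can be released under fine-grained relationship privacy without a central curator. Up to logarithmic factors, the cost is one curator's noise per community. Edges between influential users can be protected more strictly, by the square root of their degree, with no loss in worst-case accuracy.

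Three questions remain open. We do not know whether error $\tilde O(\sqrt n)$ is possible for all additive statistics of sensitivity one when $\delta=0$. Our lower bounds concern families of graphs with given communities, so a protocol could do better on particular graphs by using the weak links between communities. Finally, the best general error under information-theoretic privacy against other users is unknown; Theorem 5 shows only that it is at least nearly linear.
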